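\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\rabin}{\mathcal{R}}
\newcommand{\good}{\mathcal{G}_i}
\newcommand{\bad}{\mathcal{B}_i}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Any Discount Factor Suffices for Linear Temporal Logic Control of Finite Markov Decision Processes without Dead Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a finite Markov decision process (MDP) for a linear temporal logic (LTL) specification by maximizing discounted reward, when the discount factor is fixed and may be far from one. From the specification alone we construct a bounded reward that reads the history of labels and uses unbounded memory. We prove that for every discount factor in $(0,1)$, every optimal policy almost surely either satisfies the specification or reaches a dead end, that is, a state from which it can no longer be satisfied with positive probability. One reward therefore gives satisfaction with probability one in all finite MDPs without reachable dead ends. When dead ends are present, the satisfaction probability tends to its maximum as one parameter of the reward grows, with the discount factor unchanged. For the probability-one guarantee, we show that dead ends can be allowed exactly for safety properties, and that finite memory suffices exactly for recurrence properties.
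\end{abstract}

\section{Introduction}
\label{sec:intro}
Robots, vehicles and traffic networks are commonly modeled as Markov Decision Processes (MDPs), and their long-run requirements are commonly written in Linear Temporal Logic (LTL). When the dynamics are unknown, one would like to hand the synthesis problem to an algorithm that maximizes discounted reward. Sadigh \emph{et al.}~\cite{Sadigh} proposed to do so by placing weights on the acceptance pairs of a deterministic Rabin automaton (DRA) and taking the discount factor $\gamma$ close to one. Hahn \emph{et al.}~\cite{Hahn19} later gave counterexamples to the probability-one guarantee stated there.

Correct reductions have since been found. Those for general LTL that we know of either suspend discounting or need a discount factor whose distance from one depends on the MDP. Hahn \emph{et al.}~\cite{Hahn19} reduce to undiscounted reachability. Bozkurt \emph{et al.}~\cite{Bozkurt} use two discount factors that both approach one. The methods of~\cite{Hahn20,Voloshin} do not discount between accepting visits. Kazemi \emph{et al.}~\cite{Kazemi} use average reward for absolute liveness specifications in communicating MDPs. Le \emph{et al.}~\cite{Le} use average reward for all specifications, with a reward machine that records the transitions of the MDP.

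On the negative side, Alur \emph{et al.}~\cite{Alur} proved that no bounded reward with a fixed discount factor preserves optimal policies for reachability, even if it depends on the whole history. This is often taken to mean that a fixed discount factor cannot express infinite-horizon tasks. An agent with $\gamma=1/2$ appears to look only a few steps ahead, while a specification may require a detour of any length.

We show that the obstruction is much narrower. Call a finite MDP \emph{recoverable} if, whatever has happened so far, the specification can still be satisfied with positive probability. For each LTL formula we construct one bounded, history-dependent reward whose optimal policies satisfy the formula with probability one in \emph{every} recoverable MDP and for \emph{every} $\gamma\in(0,1)$. The reward reads only labels, adds no actions, and uses no knowledge of the size or time scales of the MDP. In an arbitrary finite MDP, its optimal policies fail only by making the specification unsatisfiable. Raising a single parameter of the reward brings their satisfaction probability arbitrarily close to the maximum, still at the given $\gamma$.

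Our starting point is a heuristic of~\cite{Sadigh}, which resets the automaton when liveness has not been observed for some time. We turn it into a \emph{watchdog} whose deadline is extended at accepting visits, and we postpone all costs to the deadline. Discounting then acts on the deadline instead of on the clock. This imitates the eventual discounting of~\cite{Hahn20,Voloshin}. Growing time-outs for Rabin conditions appear in work on restarting Markov chains~\cite{Esparza21,Esparza23}. We also bound the cost-to-go by a multiple of the current stage cost, as in the stability analysis of discounted optimal control~\cite{Postoyan}. The difficulty specific to our setting is that an optimizing agent may exploit the watchdog, either by collecting a few quick extensions or by idling.

We also determine when the two restrictions can be lifted. At a fixed $\gamma$, recoverability can be weakened to almost sure satisfiability exactly for safety properties. A finite-state reward suffices on recoverable MDPs exactly for recurrence properties. These results concern what discounted rewards can express, and we make no claim about sample efficiency (see~\cite{Yang} for lower bounds). The incentives of the watchdog shrink over time. We prove on an example that no bounded reward on labels can avoid this.

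Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:formal} defines the reward and states the main theorems, and Section~\ref{sec:learning} treats unknown transition probabilities. Section~\ref{sec:cases} contains two analytical case studies, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
An LTL formula $\phi$ over atomic propositions $\Pi$ defines a set of infinite words over $\Sigma=2^\Pi$. We write $\G$ for ``always'' and $\F$ for ``eventually''. Following~\cite{Manna}, $\phi$ is a \emph{safety} property if every violating word has a prefix with no satisfying extension. It is a \emph{recurrence} property if a deterministic B\"uchi automaton recognizes it.

\begin{definition}
A \emph{deterministic Rabin automaton} $\rabin=\langle Q,\Sigma,\delta,q_0,F\rangle$ has a finite state set $Q$, a transition map $\delta:Q\times\Sigma\to Q$, an initial state $q_0$, and pairs $F=\{(G_i,B_i)\}_{i=1}^{n_F}$ of subsets of $Q$. It accepts a word if, for some $i$, its run visits $G_i$ infinitely often and $B_i$ finitely often.
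\end{definition}

Each formula $\phi$ is recognized by some DRA $\rabin_\phi$~\cite{Baier}. We use only the automaton, so our results hold for all $\omega$-regular specifications.

\begin{definition}
A \emph{labeled MDP} $\mdp=\langle S,\mathcal A,P,s_0,\Pi,L\rangle$ has a finite state set $S$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $P(s,a,s')$, an initial state $s_0$, and a labeling $L:S\to\Sigma$. Its \emph{product} with $\rabin_\phi$ has states $X=S\times Q$ and initial state $x_0=(s_0,q_0)$. Under action $a$ it moves from $(s,q)$ to $(s',\delta(q,L(s)))$ with probability $P(s,a,s')$. We put $\good=S\times G_i$ and $\bad=S\times B_i$.
\end{definition}

A \emph{history} at time $t$ is a path $h=x_0\dots x_t$ of the product. A \emph{policy} maps histories to available actions. It is \emph{stationary} if it depends only on the last state. A \emph{$\pi$-history} is a history of positive probability under the policy $\pi$.

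Let $v(x)$ be the largest probability of acceptance from $x\in X$. A single stationary policy, which we call $\sigma$, attains $v(x)$ from every $x$~\cite{Chatterjee}. Maximal reachability probabilities are likewise attained by stationary policies~\cite{Baier}. A recurrent class of a stationary policy is \emph{accepting} if it meets $\good$ and misses $\bad$ for some $i$. Thus $v(x)$ is the probability that $\sigma$ leads from $x$ to an accepting class.

\section{Synthesis through Discounted Rewards}
\subsection{Problem Formulation}
\label{sec:formal}

\begin{definition}
A state $x\in X$ is a \emph{dead end} if $v(x)=0$. The MDP is \emph{recoverable} for $\phi$ if no dead end is reachable from $x_0$ under any policy.
\end{definition}

Recoverability does not depend on the choice of $\rabin_\phi$. Whether a state is a dead end depends only on which transitions have positive probability. If no dead end is reachable from $x$, then every recurrent class that $\sigma$ reaches from $x$ is accepting, and so $v(x)=1$.

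For example, suppose that $\mdp$ is communicating and $\phi$ is equivalent to $\F\phi$, as in~\cite{Kazemi}. Then $\mdp$ is recoverable whenever $v(x_0)>0$, because the controller can always return to $s_0$ and start again.

\begin{definition}
A \emph{reward} is a bounded function $r:\Sigma^+\to\mathbb R$. It pays $r_t=r(L(s_0)\dots L(s_t))$ at time $t$. It is \emph{finite-state} if a finite Mealy machine over $\Sigma$ computes it. For $\gamma\in(0,1)$, the \emph{utility} of following $\pi$ after the history $h$ is
\[
U^\pi(h)=\E^\pi\Big[\sum_{t\ge0}\gamma^t r_t\,\Big|\,h\Big],
\]
and $U^*(h)=\max_\pi U^\pi(h)$. A policy is \emph{optimal} if $U^\pi(x_0)=U^*(x_0)$. The reward \emph{enforces} $\phi$ on $\mdp$ at $\gamma$ if every optimal policy satisfies $\phi$ with probability one.
\end{definition}

Optimal policies exist because rewards are bounded and action sets are finite. An optimal $\pi$ satisfies $U^\pi(h)=U^*(h)$ at every $\pi$-history. Boundedness prevents a reward from canceling the discount by a factor $\gamma^{-t}$. The restriction to labels prevents it from simply dictating actions.

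We now define the reward. It is generated by a watchdog that observes the states $q_t$ of $\rabin_\phi$, which are determined by the labels.

\begin{definition}
\label{def:watchdog}
Let $N$ be a positive multiple of $4$. The \emph{watchdog} works in rounds. Each round has an initial deadline $D$ and a current deadline $d$, at first equal to $D$. The first round starts at time $0$ with $D=N$. No pair is active at the start of a round. At each time $t$ the following rules are applied in order.
\begin{itemize}
\item \emph{Selection.} If $t=3D/4$, consider the window of times $(D/2,3D/4]$. The least $i$ for which the window contains no visit to $B_i$ and at least $D^{2/3}$ visits to $G_i$ becomes \emph{active}, if there is one.
\item \emph{Extension.} Suppose $t>3D/4$ and $i$ is active. If $q_t\in B_i$, then $i$ ceases to be active. Otherwise, if $q_t\in G_i$, then $d$ is increased by $\lceil d^{1/4}\rceil$.
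\item \emph{Alarm.} If $t=d$, an alarm sounds and a new round starts, with initial deadline $4t$.
\end{itemize}
Let $d_t>t$ be the deadline after these rules have been applied. The \emph{watchdog reward} $r^N$ is
\begin{equation}
\label{eq:reward}
r^N_t=-\mathbf 1[\text{alarm at }t]-e^{-\sqrt t}\,\big|\{\tau<t: d_\tau=t\}\big|.
\end{equation}
\end{definition}

The second term charges a small \emph{fee} for each step, payable at the deadline in force at that step. Since $te^{-\sqrt t}<1$, the reward lies in $[-2,0]$. It depends on neither $\mdp$ nor $\gamma$. The discounted fee for one step taken under deadline $d$ is
\[
c(d)=\gamma^d e^{-\sqrt d}.
\]
Our guarantee tolerates optimization errors of this order.

\begin{definition}
For $\kappa\ge0$, a policy $\pi$ is \emph{$\kappa$-accurate} for $r^N$ if $U^\pi(h)\ge U^*(h)-\kappa\,c(d_t)$ at every $\pi$-history $h=x_0\dots x_t$.
\end{definition}

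\begin{thm}
\label{thm:main}
Let $\phi$ be an LTL formula, $N$ a positive multiple of $4$, $\gamma\in(0,1)$ and $\kappa\ge0$. Let $\mdp$ be a finite labeled MDP, and let $\pi$ be optimal, or merely $\kappa$-accurate, for $r^N$.
\begin{enumerate}
\item With probability one, the run under $\pi$ satisfies $\phi$ or reaches a dead end. In particular, the single reward $r^4$ enforces $\phi$ on every recoverable MDP at every $\gamma\in(0,1)$.
\item The run satisfies $\phi$ with probability at least $v(x_0)-\varepsilon(N)$, where $\varepsilon(N)\to0$ as $N\to\infty$. The function $\varepsilon$ depends only on $\gamma$, $\kappa$, $n_F$, an upper bound on $|X|$, and a positive lower bound on the nonzero transition probabilities.
\end{enumerate}
\end{thm}

\begin{proof}
The proof is in Appendix~\ref{app:main}. It rests on three well separated scales of cost, measured in units of $\gamma^d$. A policy that keeps visiting $\good$ at its natural pace risks an alarm with probability $e^{-\Omega(d)}$. One step costs $e^{-\sqrt d}$. Giving up the active pair in exchange for a few extensions costs at least $e^{-O(d^{1/4})}$. The last quantity is much larger than the fee, so an optimal policy keeps the pair. The fee is much larger than the first, so an optimal policy does not idle, and the deadline runs away from the clock.
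\end{proof}

In contrast to~\cite{Sadigh}, one optimization handles all Rabin pairs. Sadigh \emph{et al.} also asked whether suitable weights maximize the satisfaction probability. Part 2 gives an approximate version of this for the watchdog reward, with no condition on $\gamma$.

The next theorem delimits Theorem~\ref{thm:main}.

\begin{thm}
\label{thm:limits}
Fix an LTL formula $\phi$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item Some reward enforces $\phi$ at $\gamma$ on all finite MDPs with $v(x_0)=1$ if and only if $\phi$ is a safety property. If it is not, there is a single such MDP on which no reward enforces $\phi$ at $\gamma$.
\item Some finite-state reward enforces $\phi$ at $\gamma$ on all recoverable MDPs if and only if $\phi$ is a recurrence property.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:limits}. Part 1 develops the comparison in~\cite{Alur} between a slow sure route and a fast risky one. A prefix of random length lets one MDP defeat all rewards at once.
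\end{proof}

In particular, the error $\varepsilon(N)$ in Theorem~\ref{thm:main} cannot be removed in general, even by a reward chosen with full knowledge of the MDP.

\subsection{Synthesis through Online Learning}
\label{sec:learning}
Although the watchdog has infinitely many states, each action of an accurate policy can be found by a finite computation. At a history with deadline $d$, the \emph{receding horizon policy} maximizes the expected discounted reward paid before time $2d$, by backward induction, and takes the first action. Write $H=1/(1-\gamma)$.

\begin{prop}
\label{prop:horizon}
The receding horizon policy is $\kappa$-accurate for a constant $\kappa$ that depends only on $\gamma$.
\end{prop}

\begin{proof}
The omitted rewards have a discounted sum in $[-2H\gamma^{2d},0]$. The chosen action therefore lowers the expectation of $U^*$ by at most $2H\gamma^{2d}$. The difference $U^*(h)-U^\pi(h)$ is the expected sum of these one-step losses after $h$. If $h$ has deadline $d$, then $d_\tau\ge\max(d,\tau)$ from then on, so the sum is at most $2H(d+H)\gamma^{2d}$. Take $\kappa=\sup_d 2H(d+H)\gamma^de^{\sqrt d}<\infty$.
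\end{proof}

When $P$ is unknown, Algorithm~\ref{alg} applies this policy to an estimated model. As in~\cite{Sadigh}, one estimate of $P$ serves all automaton states. The algorithm never resets the plant or the automaton, and it computes no end components.

\begin{algorithm}[h]
\caption{Online control with a fixed discount factor}
\label{alg}
\begin{algorithmic}
\FOR{$N=4,4^2,4^3,\dots$}
\STATE Take uniformly random actions for $N^3$ steps.
\STATE Let $\hat P$ be the transition frequencies observed in these steps (arbitrary for untried actions).
\STATE Start a fresh watchdog with parameter $N$ and clock $0$ at the current product state.
\STATE Follow the receding horizon policy for $\hat P$ and $r^N$ until the first alarm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:online}
For every $\gamma\in(0,1)$ and every finite MDP that is recoverable for $\phi$, the single trajectory generated by Algorithm~\ref{alg} satisfies $\phi$ with probability one.
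\end{thm}

\begin{proof}
See Appendix~\ref{app:online}.
\end{proof}

\section{Case Studies}
\label{sec:cases}
\subsection{Control of an agent with a tempting shortcut}
Consider the specification $\phi=\G\F g\wedge\F\G\neg b$, and write $o$ for the empty label. The agent starts in one of two \emph{patrol} states, labeled $g$ and $o$. The action ``patrol'' leads to each of them with probability $1/2$. From either one the agent may instead enter a \emph{shortcut}. This lasts $k$ steps, and at each step the agent chooses whether the label is $g$ or $o$. The shortcut ends in a state labeled $o$. There the agent may wait, or return to a patrol state through a state labeled $b$.

Given $\gamma$, choose $k$ with $\gamma^{k/2}\le(1-\sqrt\gamma)/4$. For $\gamma=1/2$ we may take $k=8$, which gives $20$ states. Patrolling forever satisfies $\phi$ almost surely, and every run that satisfies $\phi$ patrols from some time on. The MDP is communicating and recoverable, so the watchdog enforces $\phi$.

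We show that both unbounded memory and shrinking incentives are necessary here. For a reward $r$, a history $h$ with label word $L(h)$, and $\xi\in\{g,o\}^\omega$, put
\[
V_h(\xi)=\sum_{j\ge0}\gamma^j\, r(L(h)\,\xi_0\dots\xi_j).
\]
The \emph{stake} at $h$ is $\Lambda(h)=\max V_h-\min V_h$.

\begin{prop}
\label{prop:shortcut}
On this MDP the following hold at $\gamma$.
\begin{enumerate}
\item For every reward and every optimal policy, the stake tends to zero along almost every run that satisfies $\phi$.
\item Every finite-state reward has an optimal policy that satisfies $\phi$ with probability zero.
\end{enumerate}
\end{prop}

\begin{proof}
1) Let $|r|\le R$, so that $\Lambda\le2RH$. Let $\pi$ be optimal, and let $h$ be a $\pi$-history that ends in a patrol state and has $\Lambda(h)\ge\epsilon>0$. Among the continuations $hz$ of $h$ by patrolling, choose $h'=hz$ to maximize $\gamma^{|z|/2}\Lambda(hz)$. Then $|z|\le\ell_1$ for a constant $\ell_1$ independent of $h$, and $\Lambda(h')\ge\epsilon$.

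By maximality, two words that share their first $j$ letters differ in $V_{h'}$ by at most $\gamma^{j}\gamma^{-j/2}\Lambda(h')$. With probability $1/2$, patrolling produces the first letter of a fixed minimizing word. Patrolling forever from $h'$ thus earns at most
\[
\max V_{h'}-\tfrac12(1-\sqrt\gamma)\Lambda(h').
\]
Spelling the first $k$ letters of a maximizing word in the shortcut, and then waiting, earns at least $\max V_{h'}-\gamma^{k/2}\Lambda(h')$. This is better by at least $(1-\sqrt\gamma)\epsilon/4$.

Choose $\ell_2$ so that $2RH\gamma^{\ell_2}$ is below this margin. A policy that surely patrols for $\ell_2$ steps after $h'$ is then not optimal at $h'$. Hence, after $h$, the policy $\pi$ enters the shortcut with probability at least $2^{-\ell_1-\ell_2}$. By L\'evy's zero-one law, almost every run with infinitely many such prefixes $h$ enters the shortcut infinitely often, and so violates $\phi$.

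2) The MDP together with the Mealy machine is a finite discounted MDP. Take a stationary optimal policy of it that enters the shortcut whenever this is an optimal action. If the policy satisfies $\phi$ with positive probability, it reaches a recurrent class in which it always patrols. The stake depends only on the state of the machine, so by part 1 it is zero in this class. There, taking the shortcut and waiting earns as much as patrolling forever, and is therefore optimal. This contradicts the choice of the policy.
\end{proof}

\subsection{Control of a Traffic Network and a Grid World}
We indicate what the theorems say about the two examples of~\cite{Sadigh}. The traffic specification has the form $\F\G\psi_1\wedge\G\F\psi_2\wedge\G\F\psi_3$, together with a minimum green time. The latter constrains only the actions, so it can be built into the action sets with a finite counter. The remaining formula is unaffected by finite prefixes. If the resulting model is communicating, there are two possibilities. Either every policy violates the specification almost surely, or the watchdog enforces it at every $\gamma$ and Algorithm~\ref{alg} satisfies it online. The formula is not a recurrence property. By Theorem~\ref{thm:limits}, no fixed weighting of a finite automaton gives this guarantee on all recoverable MDPs at a fixed $\gamma$.

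The grid world specification is $\G\F A\wedge\G\F B\wedge\G\neg C$, and entering $C$ leads to a dead end. It can be satisfied with probability one in that grid~\cite{Sadigh}. By part 2 of Theorem~\ref{thm:main}, optimal policies satisfy it with probability tending to one as $N$ grows, at any $\gamma$.

\section{Conclusion}
\label{sec:conclusion}
For every LTL formula there is one bounded reward whose optimal policies satisfy the formula almost surely in all recoverable finite MDPs, whatever the discount factor. In general finite MDPs, the same construction approaches the best satisfaction probability as its first deadline grows. For the probability-one guarantee at a fixed discount factor, only safety properties tolerate dead ends, and only recurrence properties admit finite-state rewards.

The watchdog replaces a long discount horizon by memory and numerical precision. Proposition~\ref{prop:shortcut} shows that its stakes must tend to zero, but we have not determined the slowest possible rate. That rate bears on whether a model-free learner could make use of such rewards.

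\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Let $n\ge|X|$, and let $p>0$ be a lower bound on the nonzero transition probabilities. Put
\[
\beta=p^{n^2},\qquad T=n^2\lceil1/\beta\rceil,\qquad K=4T+2+\lceil\kappa\rceil .
\]
A deadline is \emph{large} if it exceeds a threshold that depends only on $\gamma,\kappa,n,n_F,p$. All convergence below is uniform given these parameters. For a deadline $d$ we write $w=d^{1/4}$. Throughout, $\pi$ is $\kappa$-accurate.

Under a stationary policy, from any state, some path of at most $n^2$ steps enters a recurrent class and passes through all of it. This path has probability at least $\beta$. Hence:
\begin{itemize}
\item[(R)] Under a stationary policy, the next $T$ states include a whole recurrent class with probability at least $1/2$.
\end{itemize}

By~\eqref{eq:reward}, the total discounted reward is minus the sum of $\gamma^\tau$ over alarm times $\tau$, minus $\sum_\tau c(d_\tau)$. For a history $h$ at time $t$, define the \emph{cost-to-go}
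\[
J^\pi(h)=\E^\pi\Big[\sum_{\text{alarms }\tau>t}\gamma^\tau+\sum_{\tau\ge t}c(d_\tau)\,\Big|\,h\Big],
\]
and let $J^*$ be its minimum over policies. The sum $U^\pi(h)+J^\pi(h)$ does not depend on the policy. Therefore $J^\pi(h)\le J^*(h)+\kappa c(d_t)$ at every $\pi$-history.

We use three bounds, valid when the current deadline $d$ is large.
\begin{itemize}
\item[(B1)] The alarms and fees of later rounds are paid at times at least $4d$. They total at most $2H\gamma^{4d}\le c(d)$.
\item[(B2)] The fees of the current and all later steps total at most $\sum_{t\ge d}t\,c(t)\le(dH+H^2)c(d)\le d^2c(d)$.
\item[(B3)] At most $n$ extensions raise the deadline to at most $d+2nw$, and $p\beta\gamma^{2nw}\ge e^{-\sqrt d/4}$.
\end{itemize}

Let $Z_i$ be the set of states from which some policy, with probability one, never visits $\bad$ and visits $\good$ infinitely often. Then $Z_i\cap\bad=\emptyset$, and $v=1$ on $Z_i$. Say that a run \emph{scores $m$} if it visits $\good$ at $m$ positive times and avoids $\bad$ from time $0$ through the last of these visits.

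\begin{prop}
\label{prop:Z}
There is a stationary policy $\sigma_i$ that never leaves $Z_i$ and whose recurrent classes in $Z_i$ all meet $\good$. From a state outside $Z_i$, every policy scores $n$ with probability at most $1-\beta$.
\end{prop}

\begin{proof}
A policy witnessing $x\in Z_i$ uses only actions whose successors all lie in $Z_i$. So $\good$ is reachable from each state of $Z_i$ through such actions. Let $\sigma_i$ use only such actions and, outside $\good$, pick one that begins a shortest path to $\good$.

Let $Y_0=X\setminus\bad$. For $m\ge1$, let $Y_m$ be the set of states from which some policy scores $m$ almost surely. Then $Y_{m+1}$ consists of the states from which some policy almost surely reaches $\good\cap Y_m$ at a positive time while avoiding $\bad$. The sets decrease and each determines the next, so $Y_n=Y_{n+1}$. Concatenating the policies that reach $\good\cap Y_n$ shows that $Y_n\subseteq Z_i$.

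Scoring $n$ is a reachability objective in the MDP obtained by adding a counter in $\{0,\dots,n-1\}$ and absorbing states for success and failure. Take a stationary optimal policy of that MDP. From $x\notin Z_i$ it succeeds with probability less than one. Its Markov chain therefore has a path of at most $n^2$ steps to a state from which success is unreachable. This path has probability at least $\beta$.
\end{proof}

Consider a history whose time $t$ is at or after the selection time of its current round. Call it \emph{safe} if some pair $i$ is active and $x_t\in Z_i$, and \emph{unsafe} otherwise. Call it \emph{early} if $t\le7d_t/8$. No extension is granted when no pair is active, so Proposition~\ref{prop:Z} gives:
\begin{itemize}
\item[(U)] After an unsafe history, under any policy, the round has at most $n-1$ further extensions with probability at least $\beta$.
\end{itemize}

\begin{prop}
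\label{prop:local}
Let $h$ be safe and early, with active pair $i$ and large deadline $d$. Then $J^*(h)\le(4T+2)c(d)$. If $h$ is a $\pi$-history, then under $\pi$:
\begin{enumerate}
\item every possible one-step continuation of $h$ is safe;
\item with probability at least $1/2$, the run visits $\good$ within the next $2K$ steps.
\end{enumerate}
\end{prop}

\begin{proof}
Follow $\sigma_i$ after $h$. Let $g_0$ be the time until the next visit to $\good$, and let $g_1,g_2,\dots$ be the times between later visits. By (R), each $g_j$ is, given the past, stochastically dominated by $T$ times a geometric variable of mean $2$. Hence, given the past,
\[
\E g_j\le2T,\qquad \E e^{g_j/(4T)}\le\sum_{m\ge1}2^{-m}e^{m/4}\le2 .
\]
After $j$ extensions the deadline is at least $d+jw$. For large $d$ we have $\gamma^w\le1/2$, so the expected fees of the current round are at most
\[
2T\sum_{j\ge0}c(d+jw)\le4Tc(d).
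\]
Since $h$ is early, an alarm after exactly $j$ extensions requires $g_0+\dots+g_j>d/8+jw$. By Markov's inequality, the round ends with probability at most
\[
\sum_{j\ge0}2^{j+1}e^{-(d/8+jw)/(4T)}\le4e^{-d/(32T)}\le e^{-\sqrt d}.
\]
Its alarm costs at most $\gamma^d$, and so contributes at most $c(d)$ in expectation. With (B1) this proves the bound on $J^*(h)$. If $h$ is a $\pi$-history, it follows that
\begin{equation}
\label{eq:K}
J^\pi(h)\le Kc(d).
\end{equation}

No alarm can sound in the next $2K$ steps, because $2K<d/8$. Suppose that some possible one-step continuation is unsafe. By (U), with probability at least $p\beta$ the round has at most $n$ extensions after $h$. By (B3),
\[
J^\pi(h)\ge p\beta\gamma^{d+2nw}\ge\gamma^de^{-\sqrt d/4}>Kc(d),
\]
which contradicts~\eqref{eq:K}. This proves 1.

If $\good$ is not visited in the next $2K$ steps, the deadline stays at $d$ and the fees amount to at least $2Kc(d)$. By~\eqref{eq:K}, this has probability at most $1/2$, which proves 2.
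\end{proof}

\begin{prop}
\label{prop:forever}
Let $h$ be a safe $\pi$-history at the selection time of a round with large initial deadline $D$. After $h$, an alarm ever sounds with probability at most
\begin{equation}
\label{eq:eps1}
\varepsilon_1(D)=\sum_{d\ge D}2^{-\lfloor d^{1/4}/(4K)\rfloor},
\end{equation}
and $\varepsilon_1(D)\to0$ as $D\to\infty$.
\end{prop}

\begin{proof}
Consider a safe $\pi$-history at a time $t$ with deadline $d\ge D$ and $t\le3d/4$. The history $h$ is of this kind. The histories of the next $w/2$ steps are early, so they are all safe by part 1 of Proposition~\ref{prop:local}. Applying part 2 repeatedly, an extension occurs within these steps except with probability at most $2^{-\lfloor w/(4K)\rfloor}$.

If it does, the history at that moment is safe, and its time $t'$ and deadline $d'$ satisfy
\[
t'\le3d/4+w/2\le3(d+w)/4\le3d'/4 .
\]
So it is again of the kind considered. The successive deadlines form a fixed, strictly increasing sequence of integers that starts at $D$. A union bound gives~\eqref{eq:eps1}, and this series converges.
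\end{proof}

\begin{prop}
\label{prop:select}
Let $h$ be a $\pi$-history at which a round with large initial deadline $D$ starts, and let $x$ be its last state. Given $h$, the history at time $3D/4$ is unsafe with probability at most $1-v(x)+\varepsilon_2(D)$, where $\varepsilon_2(D)\to0$ as $D\to\infty$.
\end{prop}

\begin{proof}
\emph{Upper bound on the cost.} Follow $\sigma$ until time $3D/4$, and then play optimally. Let $m=\lfloor D/(4T)\rfloor$. The round starts by time $D/4$. By (R), the run is therefore in a recurrent class $C$ at time $D/2$, except with probability at most $2^{-m}$. The window contains $m$ disjoint blocks of $T$ steps, and each covers $C$ with conditional probability at least $1/2$. By Hoeffding's inequality, at least $m/4\ge D^{2/3}$ of them do, except with probability at most $e^{-m/8}$. For large $D$, these two exceptions together have probability at most $e^{-\sqrt D}$.

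Outside the exceptions, the window visits exactly the states of $C$, each at least $D^{2/3}$ times. If $C$ is accepting, some pair is then selected. Whichever pair $i$ it is, $C$ meets $\good$ and misses $\bad$, so $C\subseteq Z_i$. Thus the history at time $3D/4$ is safe and early with probability at least $v(x)-e^{-\sqrt D}$.

In that case Proposition~\ref{prop:local} bounds the remaining cost. Otherwise the alarm of this round costs at most $\gamma^D$. Adding (B1), (B2) and the tolerance $\kappa c(D)$, we obtain for large $D$
\begin{equation}
\label{eq:upper}
J^\pi(h)\le\gamma^D\big(1-v(x)+2D^2e^{-\sqrt D}\big).
\end{equation}

\emph{Lower bound on the cost.} Probabilities now refer to $\pi$, given $h$. Let $W$ be the event that a state with $v=1$ is visited between the start of the round and time $3D/4$, inclusive. Let $I$ be the event that the history at time $3D/4$ is unsafe. Then $W^c\subseteq I$. Also $\Pr(W)\le v(x)$, because one could switch to $\sigma$ on reaching such a state.

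On $W^c$, a pair $i$ can be selected only if the window has at least $D^{2/3}$ visits to $\good$, all outside $Z_i$, and no visit to $\bad$. Apply Proposition~\ref{prop:Z} at the visits numbered $1,n+1,2n+1,\dots$ within the window. The probability that $W^c$ occurs and some pair is selected is then at most
\[
\eta(D)=n_F(1-\beta)^{\lfloor(D^{2/3}-1)/n\rfloor}.
\]
If no pair is selected, an alarm sounds at time $D$. After any unsafe history at time $3D/4$, the expected cost is at least $\gamma^De^{-\sqrt D/4}$, by (U) and (B3). Hence
\begin{equation}
\label{eq:lower}
J^\pi(h)\ge\gamma^D\big(\Pr(W^c)-\eta(D)+e^{-\sqrt D/4}\Pr(W\cap I)\big).
\end{equation}

Put $\alpha=\Pr(W^c)-(1-v(x))\ge0$. Comparing~\eqref{eq:upper} and~\eqref{eq:lower} gives
\[
\alpha+e^{-\sqrt D/4}\Pr(W\cap I)\le2D^2e^{-\sqrt D}+\eta(D).
\]
Since $\Pr(I)=1-v(x)+\alpha+\Pr(W\cap I)$, the claim holds with
\[
\varepsilon_2(D)=e^{\sqrt D/4}\big(2D^2e^{-\sqrt D}+\eta(D)\big).
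\]
This tends to zero because $\eta$ decays exponentially in $D^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be the event that only finitely many alarms sound. On $A$, the last round has infinitely many extensions. Its pair $i$ thus stays active forever, so $G_i$ is visited infinitely often and $B_i$ only finitely often. Hence $A$ implies $\phi$.

Put $\varepsilon=\varepsilon_1+\varepsilon_2$ for large arguments, and $\varepsilon=1$ otherwise. By Propositions~\ref{prop:forever} and~\ref{prop:select},
\begin{equation}
\label{eq:round}
\Pr(A\mid h)\ge v(x)-\varepsilon(D)
\end{equation}
whenever a round with initial deadline $D$ starts at a $\pi$-history $h$ ending in $x$. The first round gives part 2.

By L\'evy's zero-one law, $\Pr(A\mid x_0\dots x_t)\to0$ along almost every run outside $A$. Such a run starts infinitely many rounds, with $D\to\infty$. By~\eqref{eq:round}, the values of $v$ at the starts of these rounds tend to zero. Since $X$ is finite, they are eventually zero, so the run reaches a dead end. This proves part 1.
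\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}
We describe MDPs by the label words that they emit. A finite or ultimately periodic word is emitted by a finite chain of states. A choice between continuations is made in the state that carries the preceding letter, and this state is duplicated as needed.

\begin{proof}[Proof of part 1]
If $\phi$ is a safety property, pay $-1$ at every prefix with no satisfying extension, and $0$ elsewhere. A policy has utility $0$ exactly when it satisfies $\phi$ almost surely. So this reward enforces $\phi$ whenever $v(x_0)=1$.

Suppose that $\phi$ is not a safety property. The violating words all of whose prefixes have satisfying extensions form a nonempty $\omega$-regular set. This set contains a word $uy^\omega$, and we may assume that $y$ is a loop at the state of $\rabin_\phi$ reached by $u$. Choose an ultimately periodic $\xi$ such that $u\xi$ satisfies $\phi$. Then $uy^j\xi$ satisfies $\phi$ for all $j$. Fix $k$ with $\gamma^k<1/2$.

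The MDP first emits $uy^m$, where $m\ge1$ has probability $2^{-m}$. A fair coin decides in which of two decision states this word ends. In both, the controller may continue with $y^k\xi$, so $v(x_0)=1$. In the first, the alternative is $y^\omega$. In the second, the alternative is a fair lottery between $\xi$ and $y^\omega$.

Given a reward, let $V$ be the total discounted reward of a word, and put $\Delta_j=V(uy^j\xi)-V(uy^\omega)$. Boundedness gives $|\Delta_j|=O(\gamma^j)$. If the reward enforces $\phi$, both alternatives must be strictly suboptimal for every $m\ge1$. That is,
\[
\Delta_{m+k}>0\quad\text{and}\quad\Delta_{m+k}>\Delta_m/2 .
\]
Hence $\Delta_{1+jk}\ge2^{1-j}\Delta_{1+k}>0$ for all $j\ge1$. This contradicts $\gamma^k<1/2$.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose that a deterministic B\"uchi automaton recognizes $\phi$. Pay $1$ in its accepting states and $0$ elsewhere. In a recoverable MDP, an accepting state is reachable from every reachable state of the product with this automaton. The best future reward, discounted from the current time, is thus at least some $\rho>0$ after every history. Choose $\ell$ with $H\gamma^\ell\le\rho/2$. After each of its histories, an optimal policy is paid within $\ell$ steps with probability at least $\rho/(2H)$. It is therefore paid infinitely often almost surely.

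For the converse we use Landweber's theorem~\cite{Landweber}. Call the set of states on a reachable closed walk of $\rabin_\phi$ a loop. The theorem says that $\phi$ is a recurrence property if and only if no accepting loop is contained in a rejecting loop. So if $\phi$ is not a recurrence property, there are nonempty words $u,y,z$ with the following property: $u$ followed by an infinite sequence of \emph{blocks} $y$ and $z$ satisfies $\phi$ exactly when the block $z$ is used finitely often.

Take a Mealy machine with $\ell$ states, and consider its states that are reachable by words in $u\{y,z\}^*$. For such a state $\mu$, let $V^*(\mu)$ be the largest discounted reward of a block sequence read from $\mu$. The \emph{loss} of a block at $\mu$ is $V^*(\mu)$ minus the largest reward of a sequence that begins with this block. At each state, some block has zero loss. The reward of any block sequence is $V^*(\mu)$ minus the discounted sum of its losses.

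\noindent\textbf{Case 1:} Some cycle of zero-loss blocks contains $z$. Let the MDP emit a word of $u\{y,z\}^*$ that leads to this cycle, and then let the controller choose blocks freely. This MDP is recoverable. Following the cycle forever is optimal and violates $\phi$.

\noindent\textbf{Case 2:} There is no such cycle. Reading $z^\ell$ repeats a machine state, so one of its blocks has positive loss. The discounted loss of $z^\ell$ is therefore at least some $\rho>0$ from every state considered.

Let the MDP emit $u$ and then offer two options. \emph{Leaving} emits $z^\ell y^\omega$. \emph{Staying} lets the controller choose $k$ blocks, then emits $z$, and offers the two options again. This MDP is recoverable. Measured from the time of the choice, leaving loses at least $\rho$. Staying, with $k$ blocks of zero loss, loses $O(\gamma^k)$, uniformly over machine states. For large $k$, no optimal policy ever leaves, and so every optimal policy violates $\phi$.
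\end{proof}

\section{Proof of Theorem~\ref{thm:online}}
\label{app:online}
\begin{proof}
If some iteration of Algorithm~\ref{alg} never ends, then some pair stays active forever and earns infinitely many extensions, so the trajectory satisfies $\phi$. It thus suffices to show that iteration $N$ ends with conditional probability tending to zero as $N\to\infty$, uniformly over the past. Let $p$ be the least nonzero value of $P$.

Uniformly random actions induce a finite Markov chain on $S$, whose recurrent classes are closed under all actions. By the ergodic theorem, with probability tending to one, the exploration enters such a class $S'$ and tries each of its state-action pairs at least $N^{5/2}$ times. Now apply Hoeffding's inequality, with a union bound over sample sizes between $N^{5/2}$ and $N^3$. With probability tending to one, we also have $|\hat P-P|\le p/N$ on $S'$. Assume that these events occur.

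On $S'$, the models $P$ and $\hat P$ then have the same nonzero transitions, and $\hat P\ge(1-1/N)P$. In particular, the nonzero values of $\hat P$ are at least $p/2$. No dead end is reachable from the current product state in either model, so this state has value $1$ under $\hat P$. By Proposition~\ref{prop:horizon}, the policy used is $\kappa$-accurate for $\hat P$. We apply Appendix~\ref{app:main} to the estimated model on $S'\times Q$, started in the current state, with the lower bound $p/2$. The constants there do not depend on $N$.

By Proposition~\ref{prop:select}, the history at time $3N/4$ is unsafe with $\hat P$-probability at most $\varepsilon_2(N)$. Its $P$-probability is therefore at most $(1-1/N)^{-N}\varepsilon_2(N)\le4\varepsilon_2(N)$.

Part 1 of Proposition~\ref{prop:local} concerns only which transitions are possible, so it remains true under $P$. Part 2 provides a path of at most $2K$ steps to $\good$ that is consistent with the policy, and this path has $P$-probability at least $p^{2K}$. The proof of Proposition~\ref{prop:forever} therefore applies under $P$ with this probability in place of $1/2$. Altogether, the iteration ends with probability at most
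\[
4\varepsilon_2(N)+\sum_{d\ge N}\big(1-p^{2K}\big)^{\lfloor d^{1/4}/(4K)\rfloor},
\]
which tends to zero.
\end{proof}

\end{document}
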